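\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Rp}{\mathbb{R}^{+}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{An elementary approach to the exponential decay of a cantilever beam with boundary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the two decay theorems of Lazzari and Nibbi for an Euler--Bernoulli cantilever with a viscous control with memory at its free end. If the instantaneous damping is positive and the kernel $\lambda\in L^1\cap H^2$ satisfies $\lambda'<0$ and $\lambda''+k_0\lambda'\ge0$ for some $k_0>0$, one differential inequality gives the exponential decay of the energy, with explicit constants. Conversely, let $\lambda$ be non-negative and integrable. If the tip velocity and the tip force of one non-trivial solution with null past history are exponentially integrable, then so is $\lambda$. This follows by testing the boundary condition against a truncated exponential. The proofs use neither semigroup theory nor Landau-type theorems on Laplace transforms.
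\end{abstract}

\end{frontmatter}

\section{Introduction}

This note concerns the decay of the vibrations of a cantilever beam controlled at its tip. With all physical constants normalized, the deflection $u$ satisfies in $(0,1)\times\Rp$
\begin{equation}\label{beam}
u_{tt}+u_{xxxx}=0,\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0 .
\end{equation}
The tip velocity $y(t)=u_t(1,t)$ and the tip force $\Gamma(t)=u_{xxx}(1,t)$ are linked by the control law
\begin{equation}\label{control}
\Gamma(t)=\gamma_0\,y(t)+\int_0^\infty\lambda(s)\,y(t-s)\dd s .
\end{equation}

The case $\lambda=0$ goes back to \cite{Chen}, and controls with memory combined with further damping are treated in \cite{PKK,PK}. For \eqref{beam}--\eqref{control}, Lazzari and Nibbi \cite{LN} proved that exponential decay of the kernel is sufficient and necessary for exponential decay of the motion, in the following sense.
\begin{itemize}
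\item[(a)] If $\gamma_0>0$, $\lambda\in L^1(\Rp)\cap H^2(\Rp)$, $\lambda'<0$ and $\lambda''+k_0\lambda'\ge0$ for some $k_0>0$, the energy decays exponentially, uniformly in the data.
\item[(b)] If $0\le\lambda\in L^1(\Rp)$, and $y$ and $\Gamma$ decay exponentially for one non-trivial solution with null past history, then $\int_0^\infty e^{\varepsilon s}\lambda(s)\dd s<\infty$ for some $\varepsilon>0$.
\end{itemize}
Our purpose is to prove both statements more simply.

In \cite{LN}, (a) is reached in three stages. The problem is shown to generate a semigroup, a time-dependent functional gives decay like $1/t$, and the Datko--Pazy theorem \cite{Pazy} improves this to an exponential rate. We keep the underlying energy and multiplier estimates, which are proved again below, and combine them with constant coefficients, as in the perturbed energy method of Komornik and Zuazua \cite{KZ}. One differential inequality then replaces the three stages and also provides the constants.

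For (b) we use a different argument. The proof in \cite{LN} continues the Laplace transform of $\lambda$ analytically past the origin and invokes a Landau-type theorem of Murakami \cite{Mu}; see \cite{AR,FP} for related necessity results. We integrate the control law against $\min\{e^{\varepsilon t},R\}$ and obtain a direct bound for $\lambda$. Truncated exponential weights are a classical tool, for instance in the decay of eigenfunctions \cite{Ag}. The only fact about analytic functions that remains is that a non-zero exponentially integrable function has a non-zero moment.

Section~\ref{sec2} fixes the notion of solution and contains the basic estimates. Section~\ref{sec3} proves (a) and (b). It ends with a complement, not needed for either proof: for $\gamma_0>0$ and convex kernels in $L^1\cap H^2$ with $\lambda'<0$, we determine exactly when the decay is uniformly exponential.

\section{Solutions and energy}\label{sec2}

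All functions are real, a dot denotes the time derivative, and $\|\cdot\|$ is the norm of $L^2(0,1)$. A \emph{strict solution} of \eqref{beam}, on $[0,T]$ or on $[0,\infty)$, is a solution of class $C(H^4)\cap C^1(H^2)\cap C^2(L^2)$. We associate with it the functionals
\[
\psi_\Omega=\tfrac12\big(\|u_t\|^2+\|u_{xx}\|^2\big),\qquad F=\int_0^1x\,u_tu_x\dd x .
\]

\begin{lemma}\label{lembeam}
Every strict solution of \eqref{beam} satisfies
\begin{equation}\label{estbeam}
\dot\psi_\Omega=-y\Gamma,\qquad |F|\le\psi_\Omega,\qquad
\dot F\le-\psi_\Omega+\tfrac12y^2+\tfrac14\Gamma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Two integrations by parts give the first relation. Since $u_x(0,t)=0$, we have $\max_x|u_x|\le\|u_{xx}\|$, which gives the second. Finally,
\begin{align*}
\dot F&=\int_0^1x\,u_tu_{tx}\dd x-u_x(1,t)\Gamma+\int_0^1(u_x+xu_{xx})u_{xxx}\dd x\\
&=\tfrac12y^2-\tfrac12\|u_t\|^2-u_x(1,t)\Gamma-\tfrac32\|u_{xx}\|^2,
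\end{align*}
and $|u_x(1,t)\Gamma|\le\|u_{xx}\|^2+\frac14\Gamma^2$.
\end{proof}

We turn to the control, assuming that
\begin{equation}\label{kernel}
\lambda\in L^1(\Rp)\cap H^2(\Rp),\qquad \lambda'<0,\qquad\lambda''\ge0 .
\end{equation}
Thus $\mu=-\lambda'$ is positive, non-increasing and locally absolutely continuous on $[0,\infty)$, and $\int_0^\infty\mu\dd s=\lambda(0)$. Following \cite{DFG,LN}, the past is recorded by a state variable $b$, given for a prescribed past velocity by $b(s,t)=\int_0^\infty\mu(s+\tau)y(t-\tau)\dd\tau$. In the notation of \cite{LN}, $b(s,t)=\partial_s\breve a^t(1,s)$. The control law becomes
\begin{equation}\label{state}
b_t=b_s+\mu(s)\,y,\qquad \Gamma=\gamma_0y+\int_0^\infty b\dd s,
\end{equation}
where $b(\cdot,0)$ is an arbitrary datum in $V=L^2(\Rp,\dd s/\mu)$. The total energy is
\[
\psi=\psi_\Omega+\psi_b,\qquad \psi_b=\frac12\int_0^\infty\frac{b^2}{\mu}\dd s .
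\]

We call \eqref{beam}, \eqref{state} \emph{problem $P$}. Its strict solutions are those for which $u$ is as above, $b\in C^1(V)$ and $b_s\in C(V)$. Its \emph{finite energy solutions} are the limits of strict solutions in the energy norm, locally uniformly in time. These are the strict and the semigroup solutions of \cite{LN}. Their existence is established there and plays no role in our proofs.

\begin{lemma}\label{lemmem}
Assume \eqref{kernel}, and let $k_0\ge0$ be such that $\lambda''+k_0\lambda'\ge0$. Every strict solution of problem $P$ satisfies
\begin{equation}\label{estmem}
\dot\psi\le-\gamma_0y^2-k_0\psi_b,\qquad \Gamma^2\le2\gamma_0^2y^2+4\lambda(0)\psi_b .
\end{equation}
\end{lemma}

\begin{proof}
In $\dot\psi_\Omega+\dot\psi_b$ the terms $\mp y\int_0^\infty b\dd s$ cancel, leaving $\dot\psi=-\gamma_0y^2+\int_0^\infty bb_s/\mu\dd s$. By hypothesis $(1/\mu)'\ge k_0/\mu$, so an integration by parts gives
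\[
\int_0^R\frac{bb_s}{\mu}\dd s\le\frac{b(R,t)^2}{2\mu(R)}-\frac{k_0}{2}\int_0^R\frac{b^2}{\mu}\dd s .
\]
As $b^2/\mu$ is integrable, it tends to $0$ along some sequence $R\to\infty$. This proves the first inequality. The second follows from the Cauchy--Schwarz inequality $\big(\int_0^\infty|b|\dd s\big)^2\le2\lambda(0)\psi_b$.
\end{proof}

\section{Exponential decay}\label{sec3}

We begin with the sufficient condition, which is Theorem 3.1 of \cite{LN} with explicit constants.

\begin{theorem}\label{suff}
Let $\gamma_0>0$, and let $\lambda$ satisfy \eqref{kernel} and $\lambda''+k_0\lambda'\ge0$ for some $k_0>0$. Then every finite energy solution of problem $P$ satisfies
\[
\psi(t)\le3\,e^{-t/(N+2)}\,\psi(0),\qquad
N=\max\left\{\frac{1+\gamma_0^2}{2\gamma_0},\ \frac{1+\lambda(0)}{k_0}\right\}.
\]
\end{theorem}

\begin{proof}
The estimate passes to limits, so we may take the solution strict. By \eqref{estbeam} and \eqref{estmem},
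\begin{equation}\label{key}
\psi+\dot F\le\tfrac12(1+\gamma_0^2)\,y^2+\big(1+\lambda(0)\big)\psi_b ,
\end{equation}
and the right-hand side is at most $-N\dot\psi$. Hence $\mathcal L=(N+1)\psi+F$ satisfies
\[
N\psi\le\mathcal L\le(N+2)\psi,\qquad \dot{\mathcal L}\le-\psi\le-\frac{\mathcal L}{N+2}.
\]
It follows that $N\psi(t)\le(N+2)e^{-t/(N+2)}\psi(0)$, and $N\ge1$.
\end{proof}

We pass to the necessary condition, for which \eqref{kernel} is not required. It concerns motions with null past history, that is, with the control law
\begin{equation}\label{null}
\Gamma=\gamma_0y+\lambda*y,\qquad(\lambda*y)(t)=\int_0^t\lambda(s)y(t-s)\dd s .
\end{equation}
In problem $P$ this is the case $b(\cdot,0)=0$. Decay is understood as in \cite{LN}.

\begin{definition}
A function $h$ on $\Rp$ \emph{decays exponentially} if $\int_0^\infty e^{\delta t}|h(t)|\dd t<\infty$ for some $\delta>0$.
\end{definition}

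\begin{lemma}\label{lemconv}
Let $0\le\lambda\in L^1(\Rp)$. If $y$ and $g=\lambda*y$ decay exponentially, and $y$ is not zero almost everywhere, then $\lambda$ decays exponentially.
\end{lemma}

\begin{proof}
Suppose first that $\int_0^\infty y\dd t\ne0$. Changing sign if necessary, we take this integral positive. Let $y^\pm$ be the positive and negative parts of $y$, and fix $\varepsilon>0$ so small that
\[
\theta=\int_0^\infty\big(y^+-e^{\varepsilon t}y^-\big)\dd t>0,\qquad\int_0^\infty e^{\varepsilon t}|g|\dd t<\infty .
\]
For $R\ge1$, the bounded weight $w(t)=\min\{e^{\varepsilon t},R\}$ satisfies $w(s)\le w(s+t)\le e^{\varepsilon t}w(s)$ for all $s,t\ge0$. By Fubini's theorem,
\[
\int_0^\infty e^{\varepsilon t}|g|\dd t\ \ge\int_0^\infty wg\dd t
=\int_0^\infty\!\lambda(s)\int_0^\infty\! w(s+t)\,y(t)\dd t\dd s\ \ge\ \theta\int_0^\infty\lambda w\dd s .
\]
Letting $R\to\infty$ gives the conclusion.

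In general, the Fourier transform of $y$ is analytic on the real line and not identically zero, so there is a least $n$ with $\int_0^\infty t^ny\dd t\neq0$. If $n\ge1$, then $y$ has zero integral, and so has $g=\lambda*y$. Therefore
\[
Y(t)=\int_0^ty\dd\tau=-\int_t^\infty y\dd\tau\qquad\text{and}\qquad(\lambda*Y)(t)=\int_0^tg\dd\tau=-\int_t^\infty g\dd\tau
\]
decay exponentially. Since $(j+1)\int_0^\infty t^jY\dd t=-\int_0^\infty t^{j+1}y\dd t$, the first non-zero moment of $Y$ has order $n-1$. After $n$ such replacements we are in the first case.
\end{proof}

\begin{theorem}\label{nec}
Let $\gamma_0\in\mathbb R$ and $0\le\lambda\in L^1(\Rp)$. Let $u\not\equiv0$ be a solution of \eqref{beam}, \eqref{null} on $[0,\infty)$, strict or of finite energy. If $y$ and $\Gamma$ decay exponentially, then so does $\lambda$.
\end{theorem}

\begin{proof}
Since $\lambda*y=\Gamma-\gamma_0y$ decays exponentially, Lemma~\ref{lemconv} applies unless $y\equiv0$. In that case $\Gamma\equiv0$, and \eqref{estbeam} shows that $\psi_\Omega$ is constant and that $t\,\psi_\Omega\le F(0)-F(t)\le2\psi_\Omega$ for all $t$. Thus $u\equiv0$, a contradiction. For a finite energy solution, apply this last step to its mollifications in time, which are strict solutions of \eqref{beam} with $y\equiv\Gamma\equiv0$.
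\end{proof}

This contains Theorem 3.2 of \cite{LN}, whose hypothesis $\int_0^\infty e^{2\delta t}(y^2+\Gamma^2)\dd t<\infty$ implies ours by the Cauchy--Schwarz inequality. The condition $u\not\equiv0$, which is clearly needed, appears there in the proof. Statements (a) and (b) are now established.

\medskip

The two theorems involve different forms of decay of the kernel, and we finish by locating the exact condition for uniform decay. It is the one introduced in viscoelasticity by Chepyzhov and Pata \cite{CP}; see \cite{FGP} for the minimal state setting. The functional $\Phi$ below is an analogue of one used for past histories in \cite{GMPZ}. Remote packets of memory that exert no force on the beam are used, for polynomial kernels, in \cite{Bo}.

\begin{proposition}
Let $\gamma_0>0$ and assume \eqref{kernel}. The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,c>0$ such that $\psi(T)\le Ce^{-cT}\psi(0)$ for every $T>0$ and every strict solution of problem $P$ on $[0,T]$.
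\item[(ii)] There are $C,c>0$ such that $\mu(s+T)\le Ce^{-cT}\mu(s)$ for all $s,T>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i), and take $\varphi\in C_c^\infty(0,\infty)$ with zero integral, extended by zero to $\mathbb R$. Then $u=0$, $b(s,t)=\varphi(s+t-T)$ is a strict solution on $[0,T]$, so
\[
\int_0^\infty\frac{\varphi(s)^2}{\mu(s)}\dd s\le Ce^{-cT}\int_0^\infty\frac{\varphi(s)^2}{\mu(s+T)}\dd s .
\]
Normalizing $\varphi$ in $L^2$ and shrinking its support to a point gives (ii).

Assume (ii), and put $\rho(s)=\int_0^s\dd\tau/\mu(\tau)$ and $\Phi=\frac12\int_0^\infty\rho\,b^2\dd s$. Then $\rho\mu\le K:=C/c$, so that $0\le\Phi\le K\psi_b$. Integrating by parts as in Lemma~\ref{lemmem},
\[
\dot\Phi=-\psi_b+y\int_0^\infty\rho\mu\,b\dd s
\le-\psi_b+K|y|\sqrt{2\lambda(0)\psi_b}\le-\tfrac12\psi_b+K^2\lambda(0)\,y^2 .
\]
Let $G=F+2(1+\lambda(0))\Phi$. Lemma~\ref{lemmem} holds with $k_0=0$, so \eqref{key} is still valid and $\dot\psi\le-\gamma_0y^2$. Hence $\psi+\dot G\le M\gamma_0y^2\le-M\dot\psi$ for a constant $M>0$ independent of the solution. The functional $(M+1)\psi+G$ is equivalent to $\psi$ and has derivative at most $-\psi$, which gives (i).
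\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, 1982.

\bibitem{AR} J.A.D. Appleby, D.W. Reynolds, On necessary and sufficient conditions for exponential stability in linear Volterra integro-differential equations, J. Integral Equations Appl. 16 (2004) 221--240.

\bibitem{Bo} G.J.-M. Bomisso, Sharp history-length dependence of mesh-uniform exponential decay rates for a boundary-memory Euler--Bernoulli beam, arXiv:2611.31650 (2026).

\bibitem{Chen} G. Chen, S.G. Krantz, D.W. Ma, C.E. Wayne, H.H. West, The Euler--Bernoulli beam equation with boundary energy dissipation, in: Operator Methods for Optimal Control Problems, Lecture Notes in Pure and Appl. Math. 108, Dekker, New York, 1987, pp. 67--96.

\bibitem{CP} V.V. Chepyzhov, V. Pata, Some remarks on stability of semigroups arising from linear viscoelasticity, Asymptot. Anal. 46 (2006) 251--273.

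\bibitem{DFG} L. Deseri, M. Fabrizio, M. Golden, The concept of minimal state in viscoelasticity: new free energies and applications to PDEs, Arch. Ration. Mech. Anal. 181 (2006) 43--96.

\bibitem{FGP} M. Fabrizio, C. Giorgi, V. Pata, A new approach to equations with memory, Arch. Ration. Mech. Anal. 198 (2010) 189--232.

\bibitem{FP} M. Fabrizio, S. Polidoro, Asymptotic decay for some differential systems with fading memory, Appl. Anal. 81 (2002) 1245--1264.

\bibitem{GMPZ} S. Gatti, A. Miranville, V. Pata, S. Zelik, Attractors for semi-linear equations of viscoelasticity with very low dissipation, Rocky Mountain J. Math. 38 (2008) 1117--1138.

\bibitem{KZ} V. Komornik, E. Zuazua, A direct method for the boundary stabilization of the wave equation, J. Math. Pures Appl. 69 (1990) 33--54.

\bibitem{LN} B. Lazzari, R. Nibbi, On the exponential decay of the Euler--Bernoulli beam with boundary energy dissipation, arXiv:1104.2998 (2011).

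\bibitem{Mu} S. Murakami, Exponential asymptotic stability of scalar linear Volterra equations, Differential Integral Equations 4 (1991) 519--525.

\bibitem{PKK} J.Y. Park, Y.H. Kang, J.A. Kim, Existence and exponential stability for a Euler--Bernoulli beam equation with memory and boundary output feedback control term, Acta Appl. Math. 104 (2008) 287--301.

\bibitem{PK} J.Y. Park, J.A. Kim, Global existence and stability for Euler--Bernoulli beam equation with memory condition at the boundary, J. Korean Math. Soc. 42 (2005) 1137--1152.

\bibitem{Pazy} A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer, New York, 1983.

\end{thebibliography}
\end{document}
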